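# On the equivalence of stability and semilocal convergence for Newton-type schemes under Kantorovich conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multi-step Newton-type schemes, without memory and with constant coefficients, that converge on linear equations. The nonlinear equations range over all real Banach spaces and satisfy Kantorovich's conditions with $K\eta\le h<1/2$. The Lipschitz condition holds on the whole space or on a ball of fixed radius at least $2/K$ about the solution. We prove that a scheme converges on this entire class if and only if its iterates merely exist on the class with some larger $h$. Every such scheme therefore has a necessary and sufficient criterion $h<h^*$. If the scheme solves linear equations in one step, then its worst error after $n$ steps, divided by $h^{2^n}$, is nondecreasing on $(0,h^*)$. This Schwarz lemma needs no analyticity. It gives $K\|x_n-x^*\|\le2(h/h^*)^{2^n}$, and it shows that $n$ steps determine $h^*$ to within $O(n2^{-n})$. The equivalence fails if only scalar equations are admitted.

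**Keywords:** Banach space; semilocal convergence; Kantorovich conditions; stability; iterative method.

**MSC:** 65J15, 47J25, 49M15.

## 1. Introduction and Preliminaries

Let $X,Y$ be real Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$ be differentiable. A solution $x^*$ of

$$F(x)=0\tag{1}$$

is usually computed by a Newton-type method. A typical one is the four step method [1,2]

$$\begin{aligned}
y_n&=x_n-\Omega F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-F'(y_n)^{-1}F(x_n),\\
w_n&=z_n-\big(2F'(y_n)^{-1}-F'(x_n)^{-1}\big)F(z_n),\\
x_{n+1}&=w_n-\big(2F'(y_n)^{-1}-F'(x_n)^{-1}\big)F(w_n),
\end{aligned}\tag{2}$$

which has order seven for smooth $F$ when $\Omega=1/2$. The classical semilocal conditions are those of Kantorovich [3]:

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta,\qquad \|F'(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|,\qquad K\eta\le h.\tag{3}$$

For Newton's method the best criterion is $h\le1/2$. For other methods, sufficient criteria are obtained from majorizing sequences [4–6] or recurrence relations [7,8]. Regmi, Argyros, George and Argyros [1] studied (2) in this way, using only the first derivative. Their criterion requires a scalar sequence to stay forever in the range that keeps the derivatives invertible. In their example six terms are checked.

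Criteria of this kind can be far from necessary. For example, take $\Omega=1/2$ in the scalar recursion of [1]. The constant $K_1$ there is at least $1$, so the majorant of $\|y_n-x_n\|$ at least doubles at each step. Unless $F(x_0)=0$, the criterion is never met by the seventh order member of the family.

This raises two questions about the method itself. Does it converge as soon as it never breaks down? Can this be verified from finitely many steps? For a single equation the first answer is no, since iterates can cycle. For the whole class (3) both answers are yes, with an arbitrarily small loss in $h$. For the schemes defined below, with the domain convention $(H_1)$ of Section 2 and $h<1/2$, we prove the following.

- A scheme that converges on linear equations converges on the class if and only if $h<h^*$, where $h^*$ is the threshold at which breakdown becomes possible (Theorem 1).
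- A scheme that solves linear equations in one step satisfies $K\|x_n-x^*\|\le2(h/h^*)^{2^n}$ for $h<h^*$ (Theorem 2). Its first $n$ steps determine $h^*$ to within $O(n2^{-n})$ (Proposition 1).
- For bounded domains, with conditions on the first derivative only, it suffices to exclude breakdown on finite polynomial systems (Proposition 2).

We know of no earlier converse of this generality. The unified theories [4,5] give sufficient conditions, and the exact worst-case technique of [9] is restricted to one variable. The statement is modelled on the Lax–Richtmyer theorem [10], although our problem is nonlinear and the proof is different.

For holomorphic maps the factor $(h/h^*)^{2^n}$ is what Schwarz's lemma suggests. Here $F'$ is only Lipschitz, and we use instead an explicit larger equation that reproduces the error of the given one in magnified form. Two ingredients have precedents. Commutation of numerical methods with noninvertible affine maps is the subject of [11]. The unfolding of Newton's iterates into levels appears, for polynomial equations over semirings, in [12].

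Write $U(x,\varrho)$ and $U[x,\varrho]$ for open and closed balls, and put $[q,q';F]=\int_0^1F'(q+\tau(q'-q))\,d\tau$. Thus $[q,q;F]=F'(q)$.

**Definition 1.** A *step* starts at a point $x$, solves linear systems

$$M_iv_i=b_i,\qquad i=1,\dots,\nu,\tag{4}$$

and returns a point $x^+$ equal to $x$ plus a linear combination of the $v_i$. The first system is $F'(x)v_1=-F(x)$. The $i$th system is built as follows.

- A *node* is $x$ plus a linear combination of $v_1,\dots,v_{i-1}$.
- An *operator term* is either $[q,q';F]$, of weight $1$, or $F^{(k)}(q)(v_{i_1},\dots,v_{i_{k-1}},\cdot)$ with $k\ge2$, of weight $0$. Here $q,q'$ are nodes and the vectors are earlier ones.
- $M_i$ is a linear combination of operator terms in which the coefficients of the terms of weight $1$ sum to $1$.
- $b_i$ is a linear combination of values of $F$ at nodes and of operator terms applied to earlier vectors.

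All coefficients are fixed real numbers. A *scheme* repeats a step, $x_{n+1}=x_n^+$. It *breaks down* if a node or an iterate leaves the domain, or if some $M_i$ has no bounded inverse.

If $F(x)=T(x-x^*)$ with $T$ invertible, then every $M_i$ equals $T$, and

$$v_i=\rho_i(x-x^*),\qquad x^+-x^*=\rho(x-x^*)\tag{5}$$

for numbers $\rho_i,\rho$ that depend only on the step. We call the scheme *consistent* if $|\rho|<1$ and *exact* if $\rho=0$.

Method (2) is exact for every $\Omega$. So are the Newton, Traub, midpoint, Ostrowski, Jarratt, Chebyshev and Halley methods. Newton's method relaxed by a factor in $(0,2)$ is consistent. Methods with memory or line searches are not covered.

Section 2 contains the analysis and the examples, and Section 3 the conclusions.

## 2. Convergence

For $0<h\le1/2$ put $t^*=t^*(h)=1-\sqrt{1-2h}$, and define $t_j=t_j(h)$ by

$$t_0=0,\qquad t_{j+1}=h+t_jt_{j+1}-\tfrac12t_j^2.\tag{6}$$

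These are Newton's iterates for $h-t+t^2/2$. Since $t^*$ is convex and vanishes at $0$,

$$t^*(\theta h)\le\theta\,t^*(h),\qquad 0<\theta\le1.\tag{7}$$

We use Kantorovich's theorem in the following form [3,13].

**Lemma 1.** *We have $0=t_0<t_1<\dots<t^*$ and*

$$t^*-t_{j+1}=\frac{(t^*-t_j)^2}{2(1-t_j)}.\tag{8}$$

*Suppose $G:U(0,1)\to X$ has a $1$-Lipschitz derivative, $G'(0)=0$ and $\|G(0)\|\le h<1/2$. Then Newton's iterates $p_j$ for $x-G(x)=0$, with $p_0=0$, are defined and satisfy $\|p_j\|\le t_j$. They converge to the only solution in $U(0,1)$.*

A scheme is unaffected if we translate $x_0$ to $0$, replace $F$ by $F'(x_0)^{-1}F$, and multiply the norm by $K$. We do this and write $F(x)=x-G(x)$.

Fix $R\in[2,\infty]$, an integer $r\ge1$, and constants $L_1=1$ and $L_2,\dots,L_r\ge0$. Schemes may use derivatives of order at most $r$. The main case is $r=1$, which corresponds to (3). For $0<h<1/2$, let $\mathcal K(h)$ be the class of all problems $(X,G)$, with $X$ a real Banach space, that satisfy conditions $(H)$:

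$(H_1)$ $G:U(x^*,R)\to X$ is $r$ times differentiable, $G(x^*)=x^*$ and $\|x^*\|<1$.

$(H_2)$ $\|G(0)\|\le h$ and $G'(0)=0$.

$(H_3)$ $\|G^{(k)}(x)-G^{(k)}(y)\|\le L_k\|x-y\|$ for $x,y\in U(x^*,R)$ and $1\le k\le r$.

The domain contains $U(0,1)$, so $\|x^*\|\le t^*(h)$ by Lemma 1. Condition $(H_1)$ requires no knowledge of $x^*$: in the original variables it is enough that $U(x_0,(R+1)/K)\subset D$. A *polynomial system* is a problem with $\dim X<\infty$ and $G$ polynomial.

A scheme is *stable* on $\mathcal K(h)$ if, started at $x_0=0$, it never breaks down on any problem of the class. The classes increase with $h$. Put

$$h^*=\sup\{h<\tfrac12:\text{ the scheme is stable on }\mathcal K(h)\},\qquad E_n(h)=\sup_{\mathcal K(h)}\|x_n-x^*\|.$$

Both quantities may depend on $R$, $r$ and the $L_k$.

We begin with a routine local estimate.

**Lemma 2.** *For a consistent scheme there are $c,\gamma\in(0,1)$, independent of $h$, with the following property. For each problem in $\mathcal K(h)$ and each $x$ with $\|x-x^*\|\le c\sqrt{1-2h}$, the step at $x$ is defined and $\|x^+-x^*\|\le\gamma\|x-x^*\|$.*

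**Proof.** Since $\|G'(x^*)\|\le t^*$, we have $\|F'(x^*)^{-1}\|\le\Lambda:=(1-2h)^{-1/2}$. Replace $F$ by $F'(x^*)^{-1}F$. Put $e=x-x^*$ and $\varepsilon=\Lambda\|e\|$, and let $\varepsilon$ be small.

Suppose $v_l=\rho_le+O(\varepsilon\|e\|)$ for $l<i$. Then each node $q$ of the $i$th system is within $O(\|e\|)$ of $x^*$, and $F(q)=q-x^*+O(\varepsilon\|e\|)$. Each operator term equals its weight times $I$, up to $O(\varepsilon)$. Hence $M_i=I+O(\varepsilon)$ is invertible and $v_i=\rho_ie+O(\varepsilon\|e\|)$.

By induction $x^+-x^*=\rho e+O(\varepsilon\|e\|)$. The constants depend only on the step and the $L_k$. □

Next, absence of breakdown on a whole class forces uniform bounds.

**Lemma 3.** *(a) Suppose that on every problem in $\mathcal K(h)$ the first $n$ steps are defined and $F'(x_n)$ is invertible. Then $\|x_n\|<1$ on every such problem.*

*(b) Suppose the scheme is stable on $\mathcal K(h'')$ and $h'<h''$. Then there is $C$ such that $\|M_i^{-1}\|\le C$ and $\|v_i\|\le C$ in every step on every problem in $\mathcal K(h')$.*

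*Both parts remain true if hypothesis and conclusion are restricted to polynomial systems.*

**Proof.** (a) If $\|x_n\|\ge1$, choose a functional $\phi$ with $\|\phi\|\le1$ and $\phi(x_n)=1$. On $X\times\mathbb R$, with norm $\|x\|+|\tau|$, define

$$\tilde G(x,\tau)=(G(x),\phi(x)\tau).$$

For an increment $(y,a)$ and a direction $(y',a')$, the derivative changes by at most

$$\|y\|\|y'\|+\|y\||a'|+|a|\|y'\|\le\|(y,a)\|\,\|(y',a')\|.$$

The added term is quadratic, so this problem belongs to $\mathcal K(h)$, with solution $(x^*,0)$. By uniqueness in (4), its computed vectors are $(v_i,0)$ and its $n$th iterate is $(x_n,0)$. But $I-\tilde G'(x_n,0)$ annihilates $(0,1)$, a contradiction.

(b) Write $h''/h'=\kappa=1+2\varepsilon$. For an operator $J$ on $X$ with $\|J\|\le\varepsilon$, define

$$\tilde G(x,y)=\big(G(x),\,G(y)+J(G(y)-G(x))\big)$$

on $X\times X$, with norm $\kappa\max\{\|x\|,\|y\|\}$. The Lipschitz constant of $\tilde G^{(k)}$ is at most $\kappa^2\kappa^{-k-1}L_k\le L_k$. The solution $(x^*,x^*)$ has norm at most $t^*(h'')$ by (7). Thus this problem belongs to $\mathcal K(h'')$, and its computed vectors are $(v_i,v_i)$.

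Let $M=I-B$ be an operator inverted in the original run. Its counterpart satisfies $\tilde M(0,z)=(0,Mz-JBz)$. If $\|Mz\|<\varepsilon\|Bz\|$ for some $z$, we can choose $J$ of rank one with $JBz=Mz$, and then $\tilde M$ is singular. Hence, for all $z$,

$$\|z\|\le\|Mz\|+\|Bz\|\le(1+1/\varepsilon)\|Mz\|.$$

By $(H)$, $F$ and its derivatives are bounded on bounded sets, uniformly over the class. Part (a) and induction on $i$ now bound the $v_i$.

Both constructions take polynomial systems to polynomial systems. □

We come to the main construction. Let $0<h<h'<1/2$, let $(X,G)\in\mathcal K(h)$, and let $N\ge1$. With the Newton iterates $p_j$ of Lemma 1, put

$$t_j=t_j(h'),\qquad \mu_j=(h'/h)^{2^j},\qquad A_j=G'(p_j),\qquad \bar A_0=0,\qquad \bar A_j=A_j/t_j\quad(j\ge1).$$

Lemma 1, applied with $h'$, gives $\|A_j\|\le t_j$ and $\|\bar A_j\|\le1$. Moreover,

$$p_{j+1}=G(p_j)+A_j(p_{j+1}-p_j).\tag{9}$$

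Let $W=\mathbb R^N\times X^{N+1}$, with elements $\xi=(s_1,\dots,s_N;u_0,\dots,u_N)$ and the convention $s_0=0$. Give $W$ the norm

$$\|\xi\|=\max_{0\le j\le N}\big(\ell_j(\xi)+\mu_j\|u_j\|\big),\qquad \ell_j(\xi)=\sum_{0\le i<j}|s_{i+1}-s_i|.\tag{10}$$

Define $\mathbf G(\xi)=(\tilde s;\tilde u)$ by $\tilde u_0=G(u_0)$ and, for $0\le j<N$,

$$\begin{aligned}
\tilde s_{j+1}&=h'+s_js_{j+1}-\tfrac12s_j^2,\\
\tilde u_{j+1}&=s_j\bar A_ju_{j+1}+G(p_j+u_j)-G(p_j)-A_ju_j.
\end{aligned}\tag{11}$$

We call $(W,\mathbf G)$ the *amplified problem*. Its weights $\mu_j$ grow doubly exponentially, but its Lipschitz constants do not grow at all.

**Lemma 4.** *The amplified problem belongs to $\mathcal K(h')$. Its solution $\xi^*$ has components $s_j=t_j$ and $u_j=x^*-p_j$, and*

$$\mu_j\|x^*-p_j\|\le t^*(h')-t_j.\tag{12}$$

**Proof.** For $j=0$, inequality (12) follows from (7). By (9),

$$(I-A_j)(x^*-p_{j+1})=G(x^*)-G(p_j)-A_j(x^*-p_j).\tag{13}$$

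Hence $\|x^*-p_{j+1}\|\le\|x^*-p_j\|^2/(2(1-t_j))$. Since $\mu_{j+1}=\mu_j^2$, identity (8) gives (12) by induction. In particular $\|\xi^*\|\le t^*(h')<1$.

Equations (6) and (13) say that $\mathbf G(\xi^*)=\xi^*$. If $\|\xi-\xi^*\|<R$, then $\|p_j+u_j-x^*\|<R$ for all $j$, so $\mathbf G(\xi)$ is defined. This proves $(H_1)$.

The vector $\mathbf G(0)=(h',\dots,h';G(0),0,\dots,0)$ has norm $h'$, and $\mathbf G'(0)=0$. This proves $(H_2)$.

For $(H_3)$, take $\xi,\bar\xi$ in the domain. Write $d=\xi-\bar\xi=(a;y)$, let $d'=(a';y')\in W$, and put

$$\Delta=(\mathbf G'(\xi)-\mathbf G'(\bar\xi))d'.$$

The scalar component of $\Delta$ with index $j+1$ is

$$a_ja'_{j+1}+a_{j+1}a'_j-a_ja'_j=\sum_{(i,k)\in I_j}(a_{i+1}-a_i)(a'_{k+1}-a'_k),$$

where $I_j=\{0,\dots,j\}^2\setminus\{(j,j)\}$. The sets $I_j$ increase with $j$. So $\ell_{j+1}(\Delta)$ is at most the same sum taken with absolute values. With $\alpha=\ell_j(d)$ and $\alpha'=\ell_j(d')$, this reads

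$$\ell_{j+1}(\Delta)\le\alpha\,\ell_{j+1}(d')+\alpha'\ell_{j+1}(d)-\alpha\alpha'.\tag{14}$$

The vector component of $\Delta$ with index $j+1$ is

$$\Delta_{j+1}=a_j\bar A_jy'_{j+1}+a'_j\bar A_jy_{j+1}+\big(G'(p_j+u_j)-G'(p_j+\bar u_j)\big)y'_j.$$

Since $|a_j|\le\alpha$, $|a'_j|\le\alpha'$ and $\mu_{j+1}=\mu_j^2$,

$$\mu_{j+1}\|\Delta_{j+1}\|\le\alpha\mu_{j+1}\|y'_{j+1}\|+\alpha'\mu_{j+1}\|y_{j+1}\|+(\mu_j\|y_j\|)(\mu_j\|y'_j\|).\tag{15}$$

Adding (14) and (15) and using (10), we obtain

$$\begin{aligned}
\ell_{j+1}(\Delta)+\mu_{j+1}\|\Delta_{j+1}\|&\le\alpha\|d'\|+\alpha'\|d\|-\alpha\alpha'+(\|d\|-\alpha)(\|d'\|-\alpha')\\
&=\|d\|\,\|d'\|.
\end{aligned}$$

Also $\mu_0\|\Delta_0\|\le\mu_0\|y_0\|\|y'_0\|\le\|d\|\|d'\|$. Thus $\mathbf G'$ is $1$-Lipschitz.

For $k\ge2$, only the terms $G(u_0)$ and $G(p_j+u_j)$ have a nonconstant $k$th derivative. They give Lipschitz constants at most $\mu_0^{-k}L_k$ and $\mu_{j+1}\mu_j^{-k-1}L_k$. Neither exceeds $L_k$. □

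We now show that a scheme copies its error from each level of the amplified problem to the next. Define linear maps $\Pi_j:W\to\mathbb R\times X$ by

$$\Pi_j\xi=(s_j,\,u_j-u_0),$$

so that $\Pi_0=0$.

**Lemma 5.** *Suppose a step on the amplified problem is defined at $\xi$, and that $\xi$ and the vectors $v_i$ have norm at most $b$. Put $e=\xi-\xi^*$ and $e^+=\xi^+-\xi^*$. Then*

$$\|\Pi_{j+1}e^+-\rho\,\Pi_{j+1}e\|\le C\sum_{k=1}^j\|\Pi_ke\|,\qquad0\le j<N,\tag{16}$$

*where $C$ depends only on $b$, the step and the amplified problem.*

**Proof.** Let $\mathbf F=I-\mathbf G$. For a point $q=(s;u)$ of the domain, write

$$\Pi_j(q-\xi^*)=(\sigma_j,\epsilon_j)=(s_j-t_j,\ p_j+u_j-u_0).$$

Substituting (6) and (9) in (11) gives

$$\Pi_{j+1}\mathbf F(q)=T_j\Pi_{j+1}(q-\xi^*)-Q_j(q).\tag{17}$$

Here $T_j=\operatorname{diag}(1-t_j,\,I-A_j)$ is invertible, and

$$Q_j(q)=\Big(\sigma_j\big(s_{j+1}-\tfrac12(s_j+t_j)\big),\ \ \sigma_j\bar A_ju_{j+1}+G(u_0+\epsilon_j)-G(u_0)-A_j\epsilon_j\Big).$$

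By this formula and $(H_3)$, for bounded arguments and $0\le k\le r$,

$$Q_j^{(k)}(q)(d_1,\dots,d_k)=O\Big(\|\Pi_j(q-\xi^*)\|+\sum_{l=1}^k\|\Pi_jd_l\|\Big).$$

Put $\beta_j=\|\Pi_je\|+\sum_i\|\Pi_jv_i\|$, so that $\beta_0=0$. On every segment between nodes, $\Pi_j(q-\xi^*)=O(\beta_j)$. Therefore (17) and its derivatives give, for each node $q$ and each operator term $S$ of weight $\omega$,

$$\Pi_{j+1}\mathbf F(q)=T_j\Pi_{j+1}(q-\xi^*)+O(\beta_j),\qquad \Pi_{j+1}Sv_i=\omega T_j\Pi_{j+1}v_i+O(\beta_j).$$

Apply $T_j^{-1}\Pi_{j+1}$ to the systems (4). Up to errors $O(\beta_j)$, the vectors $\Pi_{j+1}v_i$ satisfy the equations of the same step for the identity map, started at $\Pi_{j+1}e$. These equations form a finite explicit linear recursion with constant coefficients. By (5),

$$\Pi_{j+1}v_i=\rho_i\Pi_{j+1}e+O(\beta_j),\qquad \Pi_{j+1}e^+=\rho\,\Pi_{j+1}e+O(\beta_j).$$

The first relation gives $\beta_{j+1}=O(\|\Pi_{j+1}e\|+\beta_j)$. Hence $\beta_j=O(\sum_{k\le j}\|\Pi_ke\|)$, and the second relation is (16). □

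Let $\xi_n$ be the iterates on the amplified problem, with $\xi_0=0$, and put $e_n=\xi_n-\xi^*$. The $u_0$-component of each system (4) is the corresponding system for the original problem. So, as long as both runs are defined, the $u_0$-component of $\xi_n$ is $x_n$.

We can now prove the equivalence theorem.

**Theorem 1.** *Let the scheme be consistent. Then $h^*>0$, and for $0<h<1/2$ the following are equivalent.*

*(i) $h<h^*$; that is, the scheme is stable on $\mathcal K(h')$ for some $h'>h$.*

*(ii) On every problem in $\mathcal K(h)$ the iterates are defined and converge to $x^*$.*

*(iii) The scheme is stable on $\mathcal K(h)$ and $E_n(h)\to0$.*

**Proof.** For small $h$ we have $t^*(h)\le c\sqrt{1-2h}$, so Lemma 2 gives $h^*>0$. Clearly (iii) implies (ii).

*(i) implies (ii).* Choose $h<h'<h''<h^*$. Take a problem in $\mathcal K(h)$ and an integer $N$, and form the amplified problem. By Lemmas 3 and 4, $\|e_n\|<2$, and (16) holds at every step with one constant $C$.

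Since $|\rho|<1$, induction on $j$ in (16) shows that $\Pi_je_n\to0$ for each $j\le N$. So the $u_N$-component of $e_n$ is $x_n-x^*+o(1)$. By (10),

$$\limsup_{n\to\infty}\|x_n-x^*\|\le2/\mu_N.$$

Letting $N\to\infty$ proves (ii).

*(ii) implies (i) and (iii).* Fix $\bar h\in(h,1/2)$ and put $\varepsilon=c\sqrt{1-2\bar h}$. By Lemma 2, it suffices to find $m$ with $h+1/m\le\bar h$ such that, on every problem in $\mathcal K(h+1/m)$, the scheme reaches $U[x^*,\varepsilon]$ within $m$ steps without breakdown.

Suppose instead that for each large $m$ there is a counterexample $(X_m,G_m)$. We use a standard variant of the ultraproduct construction [14]. Let $\hat X$ be the Banach space of bounded sequences $(a_m)$, $a_m\in X_m$, modulo null sequences, with norm $\limsup\|a_m\|$.

The maps $G_m$, acting termwise, define a map $\hat G$ on the ball of radius $R$ about $\hat x^*=(x_m^*)$. Its derivatives also act termwise, because $(H_3)$ bounds the Taylor remainders uniformly. Hence $(\hat X,\hat G)\in\mathcal K(h)$. By (ii), some iterate satisfies $\|\hat x_n-\hat x^*\|<\varepsilon$.

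Suppose a bounded sequence of operators $S_m$ induces an invertible operator $\hat S$. Then the $S_m$ are uniformly bounded below for large $m$, since otherwise $\hat S$ would have a kernel. They are also onto for large $m$. Otherwise Riesz's lemma would give, along a subsequence, unit vectors at distance at least $1/2$ from their ranges, and $\hat S$ would not be onto.

Apply this to the finitely many systems of the first $n$ steps in turn. For large $m$ these steps are defined on $(X_m,G_m)$, and their results represent those on $\hat X$. So for large $m\ge n$ the $n$th iterate lies in $U[x_m^*,\varepsilon]$, a contradiction. □

Consistency is necessary for (ii), as a constant nonzero $G$ shows. For exact schemes the construction gives the Schwarz lemma.

**Theorem 2.** *Let the scheme be exact, let $n\ge1$, and let $0<h<h'<1/2$. If the first $n$ steps are defined on every problem in $\mathcal K(h')$, then*

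$$E_n(h)\le\Big(\frac h{h'}\Big)^{2^n}E_n(h').\tag{18}$$

*If, in addition, $F'(x_n)$ is invertible on every problem in $\mathcal K(h')$, then*

$$E_n(h)\le2\big(1-t_n(h')\big)\Big(\frac h{h'}\Big)^{2^n}.\tag{19}$$

*In particular, for $h<h^*$, every problem in $\mathcal K(h)$ satisfies, in the original norm,*

$$\|x_n-x^*\|\le\frac2K\Big(\frac h{h^*}\Big)^{2^n},\qquad n=1,2,\dots\tag{20}$$

**Proof.** Take a problem in $\mathcal K(h)$ and form the amplified problem with $N=n$. Since $\rho=0$, inequality (16) and induction on $k\le n$ give $\Pi_1e_k=\dots=\Pi_ke_k=0$. Thus $\xi_n$ has components $s_j=t_j$ and $u_j=x_n-p_j$. By (10),

$$\|e_n\|=\mu_n\|x_n-x^*\|.$$

Together with Lemma 4 this proves (18).

Under the additional hypothesis, Lemma 3(a) gives

$$t_n+\mu_n\|x_n-p_n\|\le\|\xi_n\|<1.$$

Adding (12) yields (19). Letting $h'\uparrow h^*$ yields (20). □

Next, we replace stability by a condition on finitely many steps. Let $h_n$ be the supremum of those $h<1/2$ for which, on every problem in $\mathcal K(h)$, the first $n$ steps are defined and $F'(x_n)$ is invertible.

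**Proposition 1.** *Let the scheme be exact, let $c$ be as in Lemma 2, and let $n\ge1$. If $\theta\in(0,1)$ satisfies*

$$2\theta^{2^n}\le c\sqrt{1-\theta},\tag{21}$$

*then $\theta h_n\le h^*\le h_n$. Consequently,*

$$0\le h_n-h^*\le\big(n+\log(2/c)\big)2^{-n-1}.$$

**Proof.** Step $n+1$ inverts $F'(x_n)$, so $h^*\le h_n$. Put $h=\theta h_n$ and let $h'\uparrow h_n$ in (19). Since $2h\le\theta$, we get

$$E_n(h)\le2\theta^{2^n}\le c\sqrt{1-2h}.$$

By Lemma 2 all later steps are defined, so $h\le h^*$.

Now put $\varepsilon=(n+\log(2/c))2^{-n}$. If $\varepsilon\ge1$, the last assertion is trivial. Otherwise $\theta=1-\varepsilon$ satisfies (21), because $2\theta^{2^n}\le ce^{-n}\le c\sqrt\varepsilon$. □

Stability can also be tested in finite dimensions.

**Proposition 2.** *Let $r=1$ and $R<\infty$. Suppose a scheme does not break down on any polynomial system in $\mathcal K(h'')$. Then it is stable on $\mathcal K(h)$ for every $h<h''$. Hence, if $h^*<h''<1/2$, it breaks down on some polynomial system in $\mathcal K(h'')$.*

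**Proof.** Let $(X,G)\in\mathcal K(h)$. We may assume $x^*\ne0$. Choose $\kappa>1$ and $h'$ with $\kappa h<h'<h''$, and put $Z=U[x^*,R/\kappa]$. By (7), $\kappa\|x^*\|<1$, so $0\in Z$. Fix $z\in X$ and an integer $m$.

Put $V_0=\operatorname{span}\{x^*\}$. Given a finite-dimensional subspace $V_j$ containing $x^*$, choose a polynomial $P_j:V_j\to X$ with $P_j(x^*)=x^*$ and $P_j'(0)=0$ such that, on $V_j\cap Z$,

$$\|P_j'-G'|_{V_j}\|\le1/m,\qquad\|P_j''\|\le1+1/m.$$

To obtain $P_j$, mollify $G|_{V_j}$, approximate it in $C^2$ by Weierstrass' theorem, and subtract a small affine map. Let $V_{j+1}$ be the span of $z$ and $P_j(V_j)$. It is finite-dimensional and contains $x^*$.

On $V_0$ define $g(\tau x^*)=(1-\beta+\beta\tau^2)x^*$, where $\beta=\|x^*\|/2$. Then $g(x^*)=x^*$, $g'(0)=0$, $g'$ is $1$-Lipschitz, and $\|g(0)\|=\|x^*\|-\|x^*\|^2/2\le h$.

On $V_0\times\dots\times V_m$, with norm $\kappa\max_j\|u_j\|$, consider

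$$\mathbf G_m(u)=\big(g(u_0),P_0(u_0),\dots,P_{m-1}(u_{m-1})\big).$$

For large $m$ this is a polynomial system in $\mathcal K(h')$, with solution $(x^*,\dots,x^*)$. Lemma 3(b) applies to it with a constant $C$ independent of $m$ and $z$.

Say that vectors $u^{(m)}$ *tend to* $u\in X$ if $u^{(m)}_{m-l}\to u$ for each fixed $l\ge0$. We show, by induction over the successive systems (4), that the run on $G$ is defined and that, for every $z$, the vectors computed on $\mathbf G_m$ tend to those computed on $G$.

Assume this for all earlier systems. Then the current iterate and nodes for $G$ are limits of points of $Z$, so they lie in the domain. Let $(I-B)v=b$ be the next system for $G$. Apart from its component $0$, the system $\mathbf Mv^{(m)}=b^{(m)}$ for $\mathbf G_m$ reads

$$v^{(m)}_{j+1}=b^{(m)}_{j+1}+B_jv^{(m)}_j,\tag{22}$$

with operators $B_j:V_j\to V_{j+1}$ depending on $m$. By the induction hypothesis, $b^{(m)}$ tends to $b$, and $\|B_{m-l}-B|_{V_{m-l}}\|\to0$ for each $l\ge1$.

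Apply $\mathbf M^{-2}$ to a vector whose only nonzero component is $y\in V_j$, with $j\ge1$. Component $j+k$ of the result is $(k+1)B_{j+k-1}\cdots B_jy$. Hence

$$\|B_{j+k-1}\cdots B_j\|\le C^2/(k+1).\tag{23}$$

Apply this to $z$, with $j=m-k$, and let $m\to\infty$. We get $\|B^kz\|\le C^2\|z\|/(k+1)$. As $z$ is arbitrary, $\|B^k\|<1$ for large $k$. So $I-B$ has the inverse $\sum_iB^i$.

Finally, unroll (22) $k$ times from index $m-l$. By (23) the remainder is $O(1/k)$, uniformly in $m$. The other terms converge to $\sum_{i<k}B^ib$ as $m\to\infty$. Letting $k\to\infty$ shows that $v^{(m)}$ tends to $v$, which completes the induction. □

**Remark 1.** (1) The proofs of (18) and (19) allow a different exact step at each iteration. In particular they apply to (2) with an arbitrary sequence of parameters $\Omega_n$.

(2) The exponent $2^n$ cannot be increased. For Newton's method and $G(x)=h+x^2/2$, identity (8) gives $E_n(h)\ge2(h/2)^{2^n}$.

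(3) Nor can $2$ be replaced in (18) by the order of the scheme. Let $r=1$, $R=\infty$ and $v_2=-F'(x)^{-1}F(x+v_1)$. For large $a$, consider the third order step

$$x^+=x+v_1+v_2+F'(x)^{-1}\big(F'(x+v_1-av_2)-F'(x+v_1)-F'(x-av_2)+F'(x)\big)v_1.$$

At $x=0$, the point $v_1+v_2=G(G(0))$ is within $4h^3$ of $x^*$, and the last term has norm at most $\min\{2h^2,ah^3\}$. So $E_1(1/4)\le3/16$ for every $a$. For $h=2/a$ and $G(x)=h+x|x|/2$, the last term equals $2h^2$. Hence, given $p>2$, the function $E_1(h)/h^p$ fails to be nondecreasing when $a$ is large.

**Example 1.** Consider method (2) with $0\le\Omega\le1$. We show that Lemma 2 holds with $c=1/5$.

Normalize so that $F'(x^*)=I$, and multiply the norm by $(1-2h)^{-1/2}$. Then $F'$ is $1$-Lipschitz. Let $e=\|x-x^*\|\le1/5$. The point $y$ lies between $x$ and its Newton iterate, so $\|y-x^*\|\le e$. For $q\in\{x,y\}$ and any $p$ in the domain,

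$$\|I-F'(q)^{-1}[x^*,p;F]\|\le\frac{e+\|p-x^*\|/2}{1-e}.$$

Taking $p=x$ gives $\|z-x^*\|\le3e/8$. For $\|p-x^*\|\le3e/8$ the right side is at most $19/64$. So each of the last two substeps multiplies the error by at most $57/64$, and $\|x^+-x^*\|\le3e/8$.

Table 1 lists values of $\theta$ that satisfy (21) with $c=1/5$.

**Table 1.** Factors $\theta$ with $\theta h_n\le h^*\le h_n$ for method (2)

| $n$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\theta$ | 0.69 | 0.82 | 0.89 | 0.94 | 0.983 | 0.995 |

Thus six steps, examined over the whole class, determine the best criterion to within six percent.

**Example 2.** Theorem 1 fails if the class contains only scalar equations. Consider the exact step

$$x^+=x+(I-8T^2)^2v_1,\qquad T=I-F'(x)^{-1}F'(x+v_1).$$

Take a problem in $\mathcal K(h)$ with $X=\mathbb R$, and put $f(t)=h-t+t^2/2$. Suppose $|x|\le t\le t^*$ and $|F(x)|\le f(t)$, as holds initially with $t=0$. Then $|v_1|\le\sigma:=f(t)/(1-t)$ and $|T|\le\sigma/(1-t)\le1/2$. Hence $\lambda=(1-8T^2)^2$ lies in $[0,1]$, and

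$$|x^+|\le t+\lambda\sigma\le t^*,\qquad|F(x^+)|\le(1-\lambda)f(t)+\tfrac12\lambda^2\sigma^2=f(t+\lambda\sigma).$$

So the scheme never breaks down on a scalar problem with $h<1/2$.

For $G(x)=h+x^2/2$ with $h=1/\sqrt8$, however, $\lambda=0$ at $x=0$, and the iterates never move. Let $h<h'<1/2$, and choose $n$ with $2(h/h')^{2^n}<t^*(h)$. The proofs of Theorem 2 and Lemma 3(a) turn this equation into a quadratic system in $\mathcal K(h')$, with at most $2n+2$ unknowns, on which the scheme breaks down within $n+1$ steps.

## 3. Conclusion

On the Kantorovich classes $\mathcal K(h)$, a consistent Newton-type scheme has the same threshold for existence of its iterates as for their convergence. Up to the endpoint, a semilocal analysis therefore only has to show that the scheme can be carried out. For exact schemes, including (2), the estimate (20) then follows, and finitely many steps locate the threshold with an explicit error.

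We have not computed the value of $h^*$ for (2). We also leave open whether the equivalence holds for Hilbert spaces alone, or for the smaller classes with a prescribed center-Lipschitz constant $K_0<K$ that are used in [1].

## References

[1] Regmi, S., Argyros, I. K., George, S., & Argyros, C. I. (2024). On the semilocal convergence analysis of a seventh order four step method for solving nonlinear equations. *Open Journal of Mathematical Sciences*.

[2] Xiao, X., & Yin, H. (2015). A new class of methods with higher order of convergence for solving systems of nonlinear equations. *Applied Mathematics and Computation, 264*, 300–309.

[3] Kantorovich, L. V., & Akilov, G. P. (1982). *Functional analysis*. Pergamon Press.

[4] Rheinboldt, W. C. (1968). A unified convergence theory for a class of iterative processes. *SIAM Journal on Numerical Analysis, 5*, 42–63.

[5] Argyros, I. K. (2021). Unified convergence criteria for iterative Banach space valued methods with applications. *Mathematics, 9*(16), 1942.

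[6] Argyros, I. K., & Khattri, S. K. (2016). An improved semilocal convergence analysis for the midpoint method. *Journal of Numerical Analysis and Approximation Theory, 45*(2), 109–127.

[7] Candela, V., & Marquina, A. (1990). Recurrence relations for rational cubic methods I: The Halley method. *Computing, 44*, 169–184.

[8] Ezquerro, J. A., Hernández, M. A., & Salanova, M. A. (2000). Recurrence relations for the midpoint method. *Tamkang Journal of Mathematics, 31*(1).

[9] Rubbens, A., Bousselmi, N., Hendrickx, J. M., & Glineur, F. (2025). Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764.

[10] Lax, P. D., & Richtmyer, R. D. (1956). Survey of the stability of linear finite difference equations. *Communications on Pure and Applied Mathematics, 9*, 267–293.

[11] McLachlan, R. I., Modin, K., Munthe-Kaas, H., & Verdier, O. (2016). B-series methods are exactly the affine equivariant methods. *Numerische Mathematik, 133*, 599–622.

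[12] Esparza, J., Kiefer, S., & Luttenberger, M. (2010). Newtonian program analysis. *Journal of the ACM, 57*(6), Article 33.

[13] Ferreira, O. P., & Svaiter, B. F. (2012). Kantorovich's theorem on Newton's method. arXiv:1209.5704.

[14] Heinrich, S. (1980). Ultraproducts in Banach space theory. *Journal für die reine und angewandte Mathematik, 313*, 72–104.
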